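# Combining Biomarkers at a Fixed False Positive Rate: Optimal Estimation in Polynomial Time Above a True Positive Rate of One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing the true positive rate of a linear biomarker combination at a fixed false positive rate is a non-convex problem, and the statistical guarantees for direct maximization concern a global optimum that may not be computable. We determine when the problem can be solved efficiently for cases and controls with unknown, unrelated, symmetric log-concave distributions. The answer changes at a true positive rate of one half. Above this value, we give a polynomial-time method that combines $p$ biomarkers from $n$ cases and $n$ controls with error of order $(p/n)^{1/2}\log(n/p)$. Up to logarithmic factors, no estimator can do better, whatever its running time. Below one half the problem is NP-hard, and statistical query algorithms need exponentially many queries to improve on a logarithmic rate. The latter obstruction also appears above one half if symmetry is dropped.

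*Keywords:* Biomarker combinations; Computational complexity; Log-concavity; Minimax rate; Neyman–Pearson classification; Sensitivity.

## 1 Introduction

A screening or diagnostic test is often judged by its true positive rate (TPR) at a false positive rate (FPR) chosen in advance. Meisner et al. (2019) proposed building a linear combination of biomarkers by optimizing this quantity directly, after smoothing the empirical rates so that gradient methods apply. They proved that a global near-maximizer of the smoothed problem has the desired operating characteristics in large samples. Their software runs a local search from a robust logistic regression fit, and they noted that non-convexity leaves the choice of starting values unresolved.

The purpose of their proposal was to go beyond the two or three biomarkers that a grid search can handle. This raises a basic question. Without a parametric model, can the best combination of many biomarkers actually be found, and does finding it quickly require more data than an exhaustive search?

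We answer this question for symmetric log-concave biomarkers and any acceptable FPR below one half. If the best attainable TPR exceeds one half, a polynomial-time method reaches the global optimum at the minimax rate, up to logarithmic factors (Theorems 1 and 2). It needs no user-supplied starting value, no unique optimum and no curvature at the optimum. If the best attainable TPR is below one half, the problem is computationally hard (Theorems 3 and 4). The main new device is to average the gradient along a line segment of classification rules. This removes the usual conflict between the bias and the variance of smoothing.

## 2 Background

### 2.1 ROC Curve and Related Measures

Let $X_1$ and $X_0$ be the $p$-dimensional biomarker vectors of a case and a control. A rule $(\theta,\delta)$ with $\theta\neq0$ declares a subject positive when $\theta^\top X>\delta$, so that

$$\mathrm{TPR}(\theta,\delta)=P(\theta^\top X_1>\delta),\qquad \mathrm{FPR}(\theta,\delta)=P(\theta^\top X_0>\delta).$$

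Throughout, the acceptable FPR is $t\in(0,1/2)$. The upper envelope of the receiver operating characteristic (ROC) curves of all linear combinations is

$$V(t)=\sup\{\mathrm{TPR}(\theta,\delta):\mathrm{FPR}(\theta,\delta)\le t\}.$$

We call a rule *$\varepsilon$-optimal* if its FPR is at most $t+\varepsilon$ and its TPR is at least $V(t)-\varepsilon$. This is the finite-sample form of the guarantee studied by Meisner et al. (2019).

### 2.2 Biomarker Combinations

For normal biomarkers, the best combination is determined by the means and covariance matrices (Anderson and Bahadur, 1962; Su and Liu, 1993). Without a model, exhaustive empirical optimization is $\varepsilon$-optimal with $\varepsilon$ of order $(p/n)^{1/2}$, by Vapnik–Chervonenkis (VC) theory; see Scott and Nowak (2005). Huang and Sanda (2022) developed a practical algorithm and cube-root asymptotics for fixed $p$ under smoothness and identifiability conditions, and Huang (2026) refined the control of the constrained rate. These results do not guarantee a global optimum in time polynomial in $p$. Convex surrogates can be optimized efficiently, but their guarantees concern the surrogate risks (Rigollet and Tong, 2011).

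In learning theory, finding a nearly optimal halfspace is NP-hard for arbitrary distributions (Guruswami and Raghavendra, 2009). If the pooled distribution of cases and controls is normal, excess error $\varepsilon$ is attainable in time polynomial in $p$, with a degree that grows with $1/\varepsilon$ (Diakonikolas et al., 2021; Tikhonov and Vasilyan, 2026). If the pooled distribution is log-concave, a constant multiple of the optimal error is attainable in fully polynomial time (Zheng, 2026). Our assumptions concern the two groups separately and are not comparable with these. Our target is the optimum itself, in time polynomial in both $p$ and $1/\varepsilon$.

The geometry we use is known. For a symmetric log-concave vector $Y$, the function $\theta\mapsto1/P(|\theta^\top Y|\le1)$ is convex (Meyer and Reisner, 1991; Bobkov, 2010; Cordero-Erausquin et al., 2015). Lagoa et al. (2005) used the resulting convexity of quantiles for chance-constrained linear programs. Convexity of the population problem does not pass to the empirical problem, however. To our knowledge, neither the attainability of the minimax rate in polynomial time nor the threshold at one half has been established before.

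## 3 Methodology

### 3.1 Description

Write $w=(\theta,\delta)$, $Z_0=(-X_0,1)$ and $Z_1=(X_1,-1)$. Up to ties, a subject in group $d$ is classified correctly when $w^\top Z_d>0$. With $U$ independent and uniform on $[-1,1]$, define

$$a_d(w)=E(w^\top Z_d),\qquad G_d(w,h)=E\,\mathrm{sign}(w^\top Z_d+hU).$$

For continuous biomarkers, $G_0(w,0)=1-2\,\mathrm{FPR}(w)$ and $G_1(w,0)=2\,\mathrm{TPR}(w)-1$. Taking $h>0$ smooths the rates with bandwidth $h$. For symmetric log-concave biomarkers, Lemma 1 in Appendix A shows that

$$G_d(w,h)=a_d(w)/B_d(w,h)\quad\text{for a norm }B_d. \tag{1}$$

The requirement $G_d\ge g$ therefore reads $gB_d\le a_d$. It is convex when $g\ge0$, and the convexity is reversed when $g<0$. For the cases, the sign of $g$ changes at a TPR of one half.

The statistical difficulty is that a single observation estimates $\nabla G_d(w,h)$ with variance of order $p/h$, while the bias is small only if $h$ is small. Balancing the two in the usual way gives $(p/n)^{1/3}$, or $(p/n)^{2/5}$ if the bias is of order $h^2$. We keep $h$ as small as $\varepsilon$ and instead average the gradient over rules on a segment pointing from the current iterate toward a pilot rule. These rules sweep through the sample, so many more observations contribute. By (1), mixing in the pilot costs only a fraction of the pilot's own error. The error can thus be halved in each round.

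**Set-up.** Fix $\varepsilon$ and let $L=\log(1/\varepsilon)$. Put $g_0=1-2t$. Suppose for now that we are given a target $g_1\in[\varepsilon,1]$ and a scale $\sigma>0$, and replace $Z_1$ by $\sigma Z_1$. This rescaling does not change any rule.

Split each group into two halves, a *monitoring sample* and a *stream*. From the monitoring sample compute the empirical versions $\hat a_d$, $\hat G_d$ and $\hat M_d$ of $a_d$, $G_d$ and $M_d=E(Z_dZ_d^\top)$. Let $\|w\|_d=(w^\top\hat M_dw)^{1/2}$ and

$$W=\{w:\ \|w\|_d\le2,\ \hat a_d(w)\ge g_d/8,\ d=0,1\}.$$

With $c_0$ a small absolute constant, set

$$r=2^{-17}\varepsilon,\qquad J=\lceil1/r\rceil,\qquad \Lambda=\{2^{-10}(1+j/J):1\le j\le J\},\qquad \gamma=c_0\varepsilon/(pL).$$

**One round.** A round starts from a pilot $v\in W$ and a tolerance $\Delta$. Set $h_d=r$ if $\|v\|_d\ge2^{-7}$, and $h_d=2^{-17}$ otherwise. Define

$$N_d(w)=\min_{\alpha\in\mathbb R}\|w-\alpha v\|_d,\qquad \rho_d(w)=\{N_d(w)^2+r^2\}^{1/2},$$

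$$\psi=\psi_0+\psi_1,\qquad\psi_d(w)=\rho_d(w)\log\{\rho_d(w)/r\}+\|w\|_d^2/2.$$

For $k=1,2,\ldots$ perform the following steps.

1. Let $w_k$ maximize $\gamma\sum_{j<k}y_j^\top w-\psi(w)$ over $W$.
2. For $\lambda\in\Lambda$, put $z_\lambda=(1-\lambda)w_k+\lambda v$. Say that group $d$ *fails at* $\lambda$ if $\hat G_d(z_\lambda,h_d)<g_d-3\Delta/8$. If neither group fails at some $\lambda$, end the round and take $z_\lambda$ as the next pilot.
3. Otherwise take the next control $Z_0$ and the next case $Z_1$ from the stream, and set
$$y_k=\omega_0Z_0+\omega_1Z_1,\qquad \omega_d=\frac{\#\{\lambda\in\Lambda:\ d\text{ fails at }\lambda,\ |z_\lambda^\top Z_d|\le h_d\}}{Jh_d}.$$

A *run* starts from any point of $W$ and performs rounds with $\Delta=1,1/2,1/4,\ldots$ as long as $\Delta>\varepsilon/2$. Its final pilot is a *candidate*. A run is abandoned if $W$ is empty or the stream is exhausted.

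**The estimator.** Given a failure probability $\eta$, divide the data into $\lceil\log_2(2/\eta)\rceil$ equal blocks. Within each block, perform a run for every pair $(g_1,\sigma)$ in the following grid, reusing the block's data each time:

- $g_1$ is a multiple of $\varepsilon/4$ in $[\varepsilon,1]$;
- $\sigma$ is a power of two in $[\lambda_{\max}^{-1/2},2\lambda_{\min}^{-1/2}]$, where $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of $\hat M_0^{-1}\hat M_1$ before rescaling.

Add one rule with empirical FPR zero to the candidates, and discard any with $\theta=0$. Using all the data, return the candidate $\hat w$ with the largest empirical TPR among those with empirical FPR at most $t+\varepsilon/2$.

Several ingredients have precedents. Step 1 is dual averaging (Nesterov, 2009), and updating only on violated constraints goes back to Polyak (1967). Regularizers resembling $\rho\log\rho$ occur in parameter-free online learning (McMahan and Orabona, 2014). Smoothing a convex function by mixing its argument with reference points is used in bandit optimization (Bubeck et al., 2021). The weight $\omega_d$ behaves like the inverse distance to the pilot's boundary, which recalls the reweighting of Chandrasekaran et al. (2024). What is new is the observation that averaging along a segment reduces the variance of the gradient of a step function by exactly the factor that this regularizer can exploit.

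### 3.2 Theoretical Properties

We use the following conditions.

1. The data consist of $n$ independent copies of $X_0$ and, independently, $n$ independent copies of $X_1$.
2. Each $X_d$ has a log-concave density on $\mathbb R^p$.
3. Each $X_d$ is symmetric about its mean $\mu_d$, that is, $X_d-\mu_d$ and $\mu_d-X_d$ have the same distribution.

The class is nonparametric. It contains normal distributions, uniform distributions on symmetric convex bodies, and vectors with independent logistic or Laplace components. It is closed under invertible affine maps and independent sums. Cases and controls may differ in both shape and covariance, so the logistic model need not hold and the likelihood ratio rule need not be linear.

The first result is a direct consequence of the known convexity behind (1).

**Proposition 1.** *Under conditions 2 and 3, every local maximizer of the TPR subject to $\mathrm{FPR}\le t$ whose TPR exceeds $1/2$ is a global maximizer.*

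The proposition also covers the population version of the smoothed criterion of Meisner et al. (2019), because their smoothing amounts to adding normal noise to the biomarkers. Our main result concerns finite samples.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2-t$, $0<\eta<1/2$ and*

$$n\ \ge\ C\,\frac{p}{\varepsilon^2}\,\log^2(1/\varepsilon)\,\log(2/\eta).$$

*Under conditions 1–3, with probability at least $1-\eta$,*

*(a) $\mathrm{FPR}(\hat w)\le t+\varepsilon$; and*

*(b) if $V(t)\ge1/2+\varepsilon$, then $\mathrm{TPR}(\hat w)\ge V(t)-\varepsilon$.*

*The number of arithmetic operations is polynomial in $n$, $p$ and $\log\kappa$, where $\kappa$ is the largest ratio $\lambda_{\max}/\lambda_{\min}$ over the blocks.*

The sample size does not depend on the means or covariance matrices, and it does not deteriorate as $V(t)$ approaches $1/2+\varepsilon$. Part (a) requires only condition 1. The investigator need not know beforehand that $V(t)\ge1/2+\varepsilon$: on the event in the theorem, a returned rule with TPR at least one half is $\varepsilon$-optimal in either case.

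Appendix B contains the proof, which rests on four lemmas. Lemma 2 is a small-ball estimate. Lemma 3 shows that, until a round ends, each update points toward the optimum on average. Lemma 4 bounds the variance of an update by $pL/\rho_d$, up to a constant, in place of $p/h_d$. Lemma 5 shows that $\psi$ cancels the factor $1/\rho_d$.

### 3.3 Implementation Details

Each block requires $O\{(1+\log\kappa)/\varepsilon\}$ runs, and each run makes at most $n$ updates. Step 2 evaluates $O(1/\varepsilon)$ rules on the monitoring sample. Step 1 maximizes a smooth concave function over the intersection of two ellipsoids and two halfspaces, and Appendix B shows that an approximate solution suffices. The quantity $\log\kappa$ is at most polynomial in the number of digits in the data. A block with singular $\hat M_d$ is skipped; this has probability zero under condition 2. The numerical constants were chosen to simplify the proof.

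To obtain an FPR of at most $t$, one applies the method at level $t-\varepsilon$. The TPR is then compared with $V(t-\varepsilon)$.

## 4 Lower Bounds

### 4.1 True Positive Rates Above One Half

Theorem 1 gives error of order $(p/n)^{1/2}\log(n/p)$ at fixed confidence. This cannot be improved by more than logarithmic factors.

**Theorem 2.** *For each $t\in(0,1/2)$ there are $c_t,C_t>0$ such that the following holds for $p\ge2$ and $n\ge C_tp$. For every estimator there are distributions satisfying conditions 2 and 3, with $V(t)=1-t$, under which the estimator is $\varepsilon$-optimal with probability at most $3/4$, where*

$$\varepsilon=c_t\left\{\frac{p}{n\log(n/p)}\right\}^{1/2}.$$

The proof is in Appendix C.

### 4.2 True Positive Rates Below One Half

Exhaustive search attains the rate $(p/n)^{1/2}$ for all distributions, so the remaining obstructions are computational. In the next theorem, algorithms are randomized Turing machines that read the observations to polynomially many bits.

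**Theorem 3.** *Fix a rational $t\in(0,1/2)$ and a nonempty open interval $I\subset(0,1/2)$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time polynomial in $p$ and $1/\varepsilon$ returns an $\varepsilon$-optimal rule with probability at least $2/3$ whenever $X_0\sim N(0,I_p)$, $X_1$ is symmetric and log-concave, and $V(t)\in I$.*

A stronger, unconditional bound holds for *statistical query algorithms* (Kearns, 1998). Such an algorithm accesses the distributions only by requesting expectations $Ef(X_d)$ with $|f|\le1$, and each answer may be in error by up to a tolerance $\tau$. This is the standard model for procedures driven by sample averages, including gradient methods with multiple starts. Averages of $n$ observations correspond to $\tau$ of order $n^{-1/2}$.

**Theorem 4.** *Fix $t\in(0,1/2)$ and $\beta\in(0,1)$ with $\beta\ne1/2$. There are $c,\tau_0,p_0>0$ such that the following holds for $\tau<\tau_0$ and $p\ge p_0$. For every statistical query algorithm making at most $\tau^2e^{p/300}$ queries, there are a log-concave $X_1$ and valid answers such that, with $X_0\sim N(0,I_p)$, the output is $c/\log^2(1/\tau)$-optimal with probability at most $1/2$. Moreover,*

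*(a) if $\beta<1/2$, then $X_1$ is symmetric and $\beta<V(t)<1/2$;*

*(b) if $\beta>1/2$, then $V(t)>\beta$ and $X_1$ is not symmetric.*

Thus neither the threshold in Theorem 1 nor condition 3 can be removed. Both theorems are proved in Appendix D. The first proof uses the theorem of Motzkin and Straus (1965), as is usual for polynomial optimization on the sphere. The second follows the pairwise correlation method of Feldman et al. (2017) and the hidden-direction constructions of Diakonikolas et al. (2017) and Bruna et al. (2021).

## 5 Discussion

For symmetric log-concave biomarkers, the difficulty of direct maximization depends on how good the best test is. If it detects more than half of the cases at the acceptable FPR, the global optimum can be found in polynomial time with essentially the sample size of an exhaustive search. If it detects fewer than half, no general strategy for choosing starting values can give a comparable guarantee, unless $\mathrm{NP}=\mathrm{RP}$.

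The method also applies to the Youden index, $\mathrm{TPR}-\mathrm{FPR}$. A rule with index at least $1/2+2\varepsilon$ has FPR at most $1/2-2\varepsilon$ and TPR at least $1/2+2\varepsilon$. If such a rule exists, running the method on a grid of values of $t$ and selecting empirically maximizes the index to within $O(\varepsilon)$. Equivalently, for equally likely groups, the best halfspace can be learned in fully polynomial time whenever its error rate is at most $1/4-\varepsilon$.

Our results are theoretical, and we have not studied the method by simulation. The hardness results describe worst cases, so local search may still work well in a given study. Skewed biomarkers would have to be transformed for condition 3 to hold. Open problems include the exact logarithmic factor, the optimal dependence on $t$ when the FPR is controlled to relative error, and the rate under heavy tails.

## Appendix A: The Population Problem

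Throughout, $c$ and $C$ denote positive constants that may change from line to line. In Appendices A and B they are absolute. Write $|w|_d=(w^\top M_dw)^{1/2}$ for the population norm.

We use two published facts.

- **Busemann's theorem for log-concave measures** (Cordero-Erausquin et al., 2015, Theorem 3.3). If a random vector $Q$ has an even log-concave density and $f_z$ is the density of $z^\top Q$, then $z\mapsto1/f_z(0)$, extended by $0$ at $z=0$, is a norm.
- **Hensley's inequality** (Hensley, 1980). An even log-concave density $f$ on $\mathbb R$ with variance $s^2$ satisfies $1/12\le s^2f(0)^2\le1/2$.

**Lemma 1.** *Under conditions 2 and 3, there is a norm $B_d$ on $\mathbb R^{p+2}$ such that:*

*(i) identity (1) holds for $(w,h)\ne0$, and $|w|_d/\sqrt6\le B_d(w,h)\le\sqrt3(|w|_d+|h|)$;*

*(ii) if $a_d(w)>0$, then $G_d(w,h)\le G_d(w,0)$;*

*(iii) if $a_d(w)>0$, $\theta\ne0$ and $h>0$, then $\nabla_wG_d(w,h)=h^{-1}E\{Z_d1(|w^\top Z_d|\le h)\}$ and, for every $w'$,*

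$$(w'-w)^\top\nabla_wG_d(w,h)\ \ge\ \frac{B_d(w',h)}{B_d(w,h)}\{G_d(w',h)-G_d(w,h)\}.$$

*Proof.* Drop the index $d$. Write $w^\top Z=a+\theta^\top Y$, where $a=a(w)$ and $Y$ has an even log-concave density. The map $w\mapsto(\theta,a)$ is a linear bijection. Let $U'$ be a further independent uniform variable on $[-1,1]$, let $f$ be the density of $\theta^\top Y+hU+aU'$, and set $B(w,h)=1/\{2f(0)\}$. Busemann's theorem for $(Y,U,U')$ shows that $B$ is a norm.

For $a\ne0$, symmetry gives

$$G(w,h)=\mathrm{sign}(a)\,P(|\theta^\top Y+hU|\le|a|)=2af(0).$$

For $a=0$ both sides of (1) vanish. The variance of $f$ lies between $|w|^2/3$ and $|w|^2+h^2$, so Hensley's inequality completes (i). Since $B$ is convex and even in $h$, we have $B(w,h)\ge B(w,0)$, which gives (ii).

The gradient formula follows by dominated convergence, since $G(w,h)$ is the expectation of $w^\top Z/h$ truncated to $[-1,1]$. For small $u\ge0$, convexity of $B$ and positivity of the numerator give

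$$G\{(1-u)w+uw',h\}\ \ge\ \frac{(1-u)a(w)+ua(w')}{(1-u)B(w,h)+uB(w',h)}. \tag{2}$$

Equality holds at $u=0$, and differentiating there proves (iii). ∎

*Proof of Proposition 1.* The feasible rules satisfy the convex constraint $(1-2t)B_0(w,0)\le a_0(w)$. Let $w$ be feasible with TPR above $1/2$, and let $w'$ be feasible with a larger TPR. Then $a_1(w)>0$, and (2) also holds with $h=0$. Its right side is a weighted average of $G_1(w,0)$ and $G_1(w',0)$. Hence feasible rules arbitrarily close to $w$ have a larger TPR. ∎

## Appendix B: Proof of Theorem 1

We use the following standard facts. Here isotropic means having mean zero and identity covariance.

- Marginals of log-concave distributions are log-concave, and an isotropic log-concave density in dimension at most three is bounded by $Ce^{-c|y|}$ (see Lovász and Vempala, 2007).
- The empirical second moment matrix of $m\ge Cp$ isotropic log-concave vectors is within $1/4$ of the identity in operator norm, with probability at least $0.99$ (Adamczak et al., 2010, Theorem 4.1).
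- For $m$ independent observations from any distribution on $\mathbb R^p$, with probability at least $1-\eta$, the empirical probabilities of all halfspaces are within $C[\{p+\log(1/\eta)\}/m]^{1/2}$ of the true ones (Devroye and Lugosi, 2001, Chapters 2–4).

**Lemma 2.** *Assume condition 2 and put $R^2=Z_d^\top M_d^{-1}Z_d$. Let $S$ and $T$ be linear functions of $Z_d$ with $ES^2=ET^2=1$ and $EST=0$. For $a,u>0$ and $0<b\le\infty$,*

$$E\{R^21(|S|\le a,|T|\le b)\}\le Cp\,a\min(b,1),\qquad E\{R^21(R>u\sqrt p)\}\le Cpe^{-cu}.$$

*Proof.* We have $R^2=1+|Y|^2$, where $Y$ is the isotropic version of $X_d$. By appending independent normal coordinates we may assume $p\ge3$. After a rotation, $S=e^\top(1,Y_1,Y_2)$ and $T=e'^\top(1,Y_1,Y_2)$ for orthonormal $e,e'\in\mathbb R^3$.

Let $A\subset\mathbb R^2$ be the set on which $|S|\le a$ and $|T|\le b$. The density bound for each triple $(Y_1,Y_2,Y_j)$ shows that the first expectation is at most

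$$Cp\int_A(1+|y|^2)^{-3/2}\,dy.$$

The integral is the area of the image of $A$ on the unit sphere under $y\mapsto(1,y)/|(1,y)|$. Since $|(1,y)|\ge1$, this image lies in $\{x:|e^\top x|\le a,\ |e'^\top x|\le b\}$. The area of that set is at most

$$4\pi\int_0^{\min(a,1)}\min\{1,b(1-s^2)^{-1/2}\}\,ds\ \le\ Ca\min(b,1).$$

For the second claim, the exponential tails of the coordinates and Minkowski's inequality give $(ER^{2k})^{1/k}\le Cpk^2$ for all $k\ge1$. Hence $R/\sqrt p$ has an exponential tail. ∎

**The monitoring sample.** Fix a block. Each half of it contains at least $CpL^2/\varepsilon^2$ observations per group, with $C$ as large as we wish. With probability at least $3/4$, for both groups and all $w$ and $h$,

$$\tfrac12M_d\preceq\hat M_d\preceq2M_d,\qquad|\hat a_d(w)-a_d(w)|\le\frac{\varepsilon}{32}\|w\|_d,\qquad|\hat G_d(w,h)-G_d(w,h)|\le\frac{\varepsilon}{32}. \tag{3}$$

The first two claims follow from the covariance bound and from Markov's inequality for the mean of $m$ isotropic vectors, whose expected squared length is $p/m$. The third follows from the VC bound after conditioning on $U$. None of these claims is affected by $\sigma$.

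Condition on a monitoring sample satisfying (3). By Lemma 1,

$$\|w\|_d/4\ \le\ B_d(w,h)\ \le\ 4(\|w\|_d+h)\qquad(h\ge0). \tag{4}$$

Call $(g_1,\sigma)$ *correct* if there is a $w^*$ with

$$G_d(w^*,0)\ge g_d,\qquad1\le\|w^*\|_d\le2\qquad(d=0,1). \tag{5}$$

Recall that $g_d\ge\varepsilon$. By (4), $a_d(w^*)\ge g_d/4$. Then (3) gives $\hat a_d(w^*)\ge3g_d/16$, so $w^*\in W$.

Every $w\in W$ has $a_d(w)\ge g_d/16>0$ for both $d$. In particular $\theta\ne0$ and $G_d(w,0)>0$ on $W$. Since $W$ is convex, it contains every $z_\lambda$ and every pilot.

**Lemma 3.** *Suppose that $(g_1,\sigma)$ is correct, $\Delta>\varepsilon/2$, and $G_d(v,0)\ge g_d-\Delta$ for both $d$. If the round ends at step $k$, the new pilot satisfies $G_d(z_\lambda,0)\ge g_d-\Delta/2$ for both $d$. Otherwise,*

$$E\{y_k^\top(w^*-w_k)\mid\text{past}\}\ \ge\ \Delta/1536.$$

*Proof.* The first claim follows from (3) and Lemma 1(ii).

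For the second, put $z^*_\lambda=(1-\lambda)w^*+\lambda v$. Since $\lambda\le2^{-9}$, we have $\|z^*_\lambda\|_d\ge1/2$. Hence (4) gives $B_d(z^*_\lambda,h_d)\ge1/8$ and $B_d(z_\lambda,h_d)\le12$. We first show that

$$G_d(z^*_\lambda,h_d)\ge g_d-\Delta/4. \tag{6}$$

By the triangle inequality and $g_dB_d(w^*,0)\le a_d(w^*)$,

$$g_dB_d(z^*_\lambda,h_d)-a_d(z^*_\lambda)\ \le\ \lambda\{g_dB_d(v,0)-a_d(v)\}+4g_dh_d.$$

There are two cases.

- If $\|v\|_d\ge2^{-7}$, then $h_d=r$. The term in braces equals $B_d(v,0)\{g_d-G_d(v,0)\}\le8\Delta$, so the right side is at most $8\lambda\Delta+4r\le\Delta/32$.
- If $\|v\|_d<2^{-7}$, then $h_d\le2^{-7}\lambda$. The right side is at most $\lambda g_d(2^{-5}-2^{-4}+2^{-5})=0$.

Dividing by $B_d(z^*_\lambda,h_d)\ge1/8$ proves (6).

If $d$ fails at $\lambda$, then (3) gives $G_d(z_\lambda,h_d)<g_d-5\Delta/16$. Since $z^*_\lambda-z_\lambda=(1-\lambda)(w^*-w_k)$, Lemma 1(iii) and (6) yield

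$$(w^*-w_k)^\top\nabla G_d(z_\lambda,h_d)\ \ge\ \frac1{96}\cdot\frac\Delta{16}.$$

The stream observations are independent of the past, so

$$E(y_k\mid\text{past})=\frac1J\sum_{\lambda\in\Lambda}\ \sum_{d\text{ fails at }\lambda}\nabla G_d(z_\lambda,h_d).$$

At least one group fails at every $\lambda$, which completes the proof. ∎

In the next two lemmas we fix a group and drop its index. Write $\|y\|_*=(y^\top\hat M^{-1}y)^{1/2}$, and for $w\in W$ define

$$H(w,y)=\rho(w)\|y\|_*^2+\frac{(v^\top y)^2}{\|v\|^2}+\|y\|_*^2\,1(\gamma\|y\|_*>1/4).$$

**Lemma 4.** *If $c_0$ is small enough, then $E\{H(w_k,\omega Z)\mid\text{past}\}\le CpL$, where $C$ does not depend on $c_0$.*

*Proof.* Write $w=w_k$, $N=N(w)$ and $\rho=\rho(w)\le3$. By (3), $\|Z\|_*^2\le2R^2$, and always $\omega\le1/h\le1/r$.

The indicator in $H$ vanishes unless $R\ge cpL/c_0$. By Lemma 2, the third term therefore has expectation at most $Cr^{-2}p\exp(-cL/c_0)$. This is at most $Cp$ for small $c_0$.

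If $\|v\|<2^{-7}$, then $\omega\le2^{17}$ and the first two terms have expectation at most $Cp$. So assume $\|v\|\ge2^{-7}$ and $h=r$.

Write $w=\alpha v+u$ with $u^\top Mv=0$. Put $S=v^\top Z/|v|$ and $T=u^\top Z/|u|$. If $u=0$, take any $T$ allowed in Lemma 2. By (3), $|u|\ge N/\sqrt2$, $|\alpha||v|\le|w|\le C$ and $c\le|v|\le C$.

If $\omega>0$, then $|z_\lambda^\top Z|\le r$ for some $\lambda$, and hence

$$N|T|\le C(|S|+r). \tag{7}$$

Moreover, $|z_\lambda^\top Z|\le r$ implies

$$\Big|w^\top Z+\frac{\lambda}{1-\lambda}v^\top Z\Big|\le2r.$$

The map $\lambda\mapsto\lambda/(1-\lambda)$ has derivative at least one, so this confines $\lambda$ to an interval of length $Cr/|S|$. Such an interval contains at most $1+CJr/|S|$ points of $\Lambda$. As $Jr\ge1$,

$$\omega\le\min(1/r,\ 1+C/|S|). \tag{8}$$

The second term of $H$ is thus at most $C\omega^2S^2\le C(1+S^2)$, which has bounded expectation.

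For the first term, the event $|S|>1$ contributes at most $Cp$ to $E(\omega^2R^2)$. Cover the event $|S|\le1$ by $O(L)$ shells: the set $|S|\le s$ with $s=r$, and the sets $s/2<|S|\le s$ with $s=2r,4r,\ldots$ up to $2$. On each shell, (7) and (8) show that $\omega\le C/s$ and that $\omega=0$ unless $|T|\le Cs/N$. By Lemma 2, the shell contributes at most

$$\frac{C}{s^2}\cdot ps\min(1,s/N)=\frac{Cp}{\max(s,N)}\le\frac{Cp}{\rho}.$$

Summing over the shells gives $\rho\,E(\omega^2R^2)\le CpL$. ∎

**Lemma 5.** *Let $D_d(w+e,w)=\psi_d(w+e)-\psi_d(w)-e^\top\nabla\psi_d(w)$. For all $e$ and $y$,*

$$\gamma y^\top e-D_d(w+e,w)\le\gamma^2H(w,y).$$

*Proof.* Along a line with direction $e$, the function $\rho$ is convex and satisfies $\rho'^2+\rho\rho''=N(e)^2$. Since $\rho\ge r$,

$$\{\rho\log(\rho/r)\}''=\rho'^2/\rho+\{1+\log(\rho/r)\}\rho''\ \ge\ N(e)^2/\rho.$$

Between $w$ and $w+e$ we have $\rho\le\rho(w)+N(e)$. Therefore

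$$D_d(w+e,w)\ \ge\ \frac{N(e)^2}{2\{\rho(w)+N(e)\}}+\frac{\|e\|^2}2.$$

If $\gamma\|y\|_*>1/4$, use $\gamma y^\top e-\|e\|^2/2\le\gamma^2\|y\|_*^2/2$.

Otherwise, decompose $e$ orthogonally with respect to $\hat M$ to obtain

$$y^\top e\le\|y\|_*N(e)+|v^\top y|\,\|e\|/\|v\|.$$

The second part satisfies

$$\gamma|v^\top y|\,\|e\|/\|v\|-\|e\|^2/2\le\gamma^2(v^\top y)^2/\|v\|^2.$$

It remains to bound

$$\gamma\|y\|_*N(e)-\frac{N(e)^2}{2\{\rho(w)+N(e)\}}.$$

If $N(e)>\rho(w)$, the fraction is at least $N(e)/4$, so the difference is nonpositive. If $N(e)\le\rho(w)$, the fraction is at least $N(e)^2/\{4\rho(w)\}$, so the difference is at most $\gamma^2\rho(w)\|y\|_*^2$. ∎

*Proof of Theorem 1.* **Length of a round.** Consider a correct pair $(g_1,\sigma)$, and imagine for the moment that the stream is infinite. Take a round whose pilot satisfies the hypothesis of Lemma 3. Define

$$F_k=\max_{w\in W}\Big\{\gamma\sum_{j\le k}y_j^\top w-\psi(w)\Big\}.$$

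The first-order condition for $w_k$ gives, for all $w\in W$,

$$\gamma\sum_{j<k}y_j^\top w-\psi(w)\le F_{k-1}-D_0(w,w_k)-D_1(w,w_k).$$

Let $H_k$ be the sum over the two groups of $H(w_k,\omega_dZ_d)$. Lemma 5 gives

$$F_k\le F_{k-1}+\gamma y_k^\top w_k+\gamma^2H_k.$$

On $W$ we have $0\le\psi\le CL$. Thus $F_0\le0$ and $F_m\ge\gamma\sum_{k\le m}y_k^\top w^*-CL$. Consequently,

$$\gamma\sum_{k\le m}y_k^\top(w^*-w_k)\ \le\ CL+\gamma^2\sum_{k\le m}H_k. \tag{9}$$

Let $m$ be the number of updates in the round, truncated at an arbitrary constant. Whether update $k$ takes place is determined by the past. Taking expectations in (9) and using Lemmas 3 and 4,

$$\gamma\,(\Delta/1536-C\gamma pL)\,Em\le CL.$$

Now $\gamma pL=c_0\varepsilon<2c_0\Delta$. For small $c_0$ we obtain

$$Em\le CpL^2/(\varepsilon\Delta).$$

By monotone convergence, the same bound holds without truncation.

**Length of a run.** The first pilot has $G_d>0\ge g_d-1$. By Lemma 3 and induction, every round satisfies the hypothesis of that lemma, and the final pilot has $G_d\ge g_d-\varepsilon/2$ for both $d$. The values of $1/\Delta$ sum to at most $4/\varepsilon$, so the expected total number of updates is at most $CpL^2/\varepsilon^2$. By Markov's inequality, the actual stream suffices with probability at least $3/4$.

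**Existence of a correct pair.** Suppose $V(t)\ge1/2+\varepsilon$. Choose $w^*$ with FPR at most $t$ and TPR at least $V(t)-\varepsilon/8$. Round $G_1(w^*,0)$ down to a multiple $g_1$ of $\varepsilon/4$; then $g_1\ge\varepsilon$.

Normalize $\|w^*\|_0=1$. Before rescaling, $\|w^*\|_1$ lies in $[\lambda_{\min}^{1/2},\lambda_{\max}^{1/2}]$, so some $\sigma$ in the grid gives (5). With probability at least $9/16$, the block therefore produces a candidate with

$$\mathrm{FPR}\le t+\varepsilon/4,\qquad\mathrm{TPR}\ge V(t)-\varepsilon/2.$$

The blocks are independent, so at least one does so with probability at least $1-\eta/2$.

**Selection.** With probability at least $1-\eta/2$, the full-sample empirical rates of all rules are within $\varepsilon/4$ of the true rates. This gives (a). On the same event, a candidate as above is eligible in the final selection. The selected rule then has TPR at least $V(t)-\varepsilon$, which gives (b).

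**Running time.** By Section 3.3, only step 1 needs attention. Use the norm $(\|\cdot\|_0^2+\|\cdot\|_1^2)^{1/2}$, in which $W$ has radius at most $3$ and $\psi$ is strongly convex with modulus one. For a correct pair, $W$ contains a ball of radius $c\varepsilon$ around $0.9w^*$, because $|\hat a_d(e)|\le\|e\|_d$.

The ellipsoid method (Grötschel et al., 1988) therefore finds in polynomial time a point $\tilde w_k\in W$ within $c\varepsilon r/\sqrt p$ of $w_k$. Any run in which it fails to do so within its time bound can be abandoned.

Use $\tilde w_k$ in steps 2 and 3. Lemmas 3 and 4 hold at $\tilde w_k$, and $\rho_d(w_k)\le2\rho_d(\tilde w_k)$. The only additional term in (9) is $\gamma y_k^\top(w_k-\tilde w_k)$. Since $\omega_d\le1/r$, its expected absolute value is at most $Cc\gamma\varepsilon$. For small $c$ this is absorbed by the term $\gamma\Delta/1536$. ∎

## Appendix C: Proof of Theorem 2

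Put $m=p-1$, $g=1-2t$ and $\zeta^2=m/(160n)$. By the choice of $C_t$, we may assume that $\zeta$ is small in terms of $t$. Let $S$ be uniform on $[-1,1]$, $Y\sim N(0,I_m)$ and $\xi\sim N(0,1)$, all independent. For $b\in\mathbb R^m$ with $|b|=\zeta$, consider the distributions

$$X_1\sim(S+\mu,\ Y+b),\qquad X_0\sim(S-\mu,\ Y-b).$$

They satisfy conditions 2 and 3. Define

$$\Psi(a,s)=P(|S+s\xi|\le a),\qquad j(x)=\sup_{s\ge0}\Psi(\mu+sx,s).$$

For $\theta=(\theta_1,u)$, the difference $\mathrm{TPR}-\mathrm{FPR}$ is at most the probability that $\theta_1S+u^\top Y$ lies in an interval of half-length $(\theta_1\mu+u^\top b)_+$. This probability is largest when the interval is centered at zero. Hence, for $x\ge0$,

$$u^\top b\le x|u|\quad\Longrightarrow\quad\mathrm{TPR}-\mathrm{FPR}\le j(x). \tag{10}$$

Here we take $s=|u|/|\theta_1|$, and let $s\to\infty$ if $\theta_1=0$.

**Choice of $\mu$.** The density bounds for $S$ and $s\xi$ give $\Psi(a,s)\le\min(a,a/s)$. Thus $\mu\le j(\zeta)\le\mu+\zeta$ for $\mu\in[0,1]$. Since $j(\zeta)$ is continuous in $\mu$, we can choose $\mu\in[g-\zeta,g]$ with $j(\zeta)=g$.

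For $s>4/g$ and $x\le\zeta$, we have $\Psi(\mu+sx,s)<g/4+\zeta<\mu$. The supremum defining $j(x)$ is therefore attained in $[0,4/g]$. At the maximizer $s$ for $x=\zeta$, the rule $\theta=(1,sb/\zeta)$, $\delta=0$ has FPR $t$ and TPR $1-t$. Together with (10), this gives $V(t)=1-t$.

**Separation.** Put $s_0=t/\{4\log(1/\zeta)\}^{1/2}$. For $0\le a\le1-t$,

$$\Psi(a,s_0)\ge aP(s_0|\xi|\le t)\ge a-2\zeta^2.$$

Let $s_*$ attain $j(\zeta/2)$. Then

$$\mu+s_*\zeta/2\ \ge\ j(\zeta/2)\ \ge\ \mu+s_0\zeta/2-2\zeta^2,$$

so $s_*\ge s_0/2$. For $s\le4/g$, the density of $S+s\xi$ on $[0,1]$ is at least $P(0\le\xi\le g/4)/2$. Also $\mu+s_*\zeta\le1$. It follows that

$$j(\zeta)-j(\zeta/2)\ \ge\ \Psi(\mu+s_*\zeta,s_*)-\Psi(\mu+s_*\zeta/2,s_*)\ \ge\ c'_t\,\zeta/\{\log(1/\zeta)\}^{1/2}.$$

For small $c_t$ this exceeds $2\varepsilon$. An $\varepsilon$-optimal rule has $\mathrm{TPR}-\mathrm{FPR}\ge j(\zeta)-2\varepsilon$. By (10), it must satisfy $u^\top b>\zeta|u|/2$.

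**Information bound.** Draw $b$ uniformly from the sphere of radius $\zeta$. If the data are instead generated with zero shift and the same $\mu$, the estimator is independent of $b$. By the standard bound on spherical caps, the event $u^\top b>\zeta|u|/2$ then has probability at most

$$\min(1/2,e^{-m/8})\le2^{-9/10}e^{-m/80}.$$

The likelihood ratio of the shifted data to the unshifted data has second moment $e^{2n\zeta^2}=e^{m/80}$. By the Cauchy–Schwarz inequality, the average probability of success is at most $2^{-9/20}<3/4$. ∎

## Appendix D: Proofs of Theorems 3 and 4

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $\phi_p$ be the $N(0,I_p)$ density, and put $q=\Phi^{-1}(1-t)>0$. Normalize $|\theta|=1$. Since $X_0\sim N(0,I_p)$, the FPR is $1-\Phi(\delta)$. Thus $V(t)$ is attained at $\delta=q$, and an $\varepsilon$-optimal rule has $\delta\ge q-O(\varepsilon)$. Constants may depend on $t$, $I$ and $\beta$.

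*Proof of Theorem 3.* Choose a rational $\sigma>0$ such that $s=q/\sigma$ satisfies $1-\Phi(s)\in I$ and $s\ne\sqrt3$. Take a graph on $\{1,\ldots,p\}$ with edge set $\mathcal E$ and clique number $k$, where $p$ is large. Put

$$Q(y)=\sum_{\{i,j\}\in\mathcal E}(y_i^2-1)(y_j^2-1),\qquad a=p^{-8}\,\mathrm{sign}(s^3-3s).$$

Let $Y$ have density proportional to $\phi_p(y)\{1+aQ(y)\}$ on $[-p,p]^p$, and let $X_1=\sigma Y$.

On this cube, $|Q|\le p^6/2$ and $\|\nabla^2Q\|\le6p^3$. Hence

$$\nabla^2\log(1+aQ)\preceq a\nabla^2Q/(1+aQ)\preceq I_p,$$

and the density is even and log-concave. Rejection sampling from the normal distribution generates $Y$ in polynomial time, to any polynomial number of bits and with negligible error.

The signed measure $\phi_p(1+aQ)$ has total mass one, and its variation outside the cube is $O(e^{-p})$. For a standard normal vector $\xi$ and $i\neq j$,

$$E\{(\xi_i^2-1)(\xi_j^2-1)\mid\theta^\top\xi=x\}=\theta_i^2\theta_j^2(x^4-6x^2+3).$$

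Write $m(\theta)=\sum_{\{i,j\}\in\mathcal E}\theta_i^2\theta_j^2$. Integrating the last identity gives, uniformly in $\theta$ and $x$,

$$\mathrm{TPR}(\theta,\sigma x)=1-\Phi(x)+a(x^3-3x)\phi(x)\,m(\theta)+O(e^{-p}).$$

By the Motzkin–Straus theorem, the maximum of $m$ on the unit sphere is $(1-1/k)/2$. Thus

$$V(t)=1-\Phi(s)+p^{-8}|s^3-3s|\,\phi(s)\,(1-1/k)/2+O(e^{-p}),$$

which lies in $I$ for large $p$.

Take $\varepsilon=p^{-11}$. An $\varepsilon$-optimal rule has TPR at most $\mathrm{TPR}(\theta,q)+O(\varepsilon)$. It therefore satisfies

$$m(\theta)\ge(1-1/k)/2-O(p^{-3}).$$

The values $(1-1/k)/2$ for distinct $k\le p$ differ by at least $1/(2p^2)$. To decide whether the graph has a clique of size $k_0\ge2$, run the algorithm and accept if $m(\theta)>\{1-1/(k_0-1)\}/2$. This test never accepts when there is no such clique. When there is one, it accepts with probability at least $2/3-o(1)$. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

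*Proof of Theorem 4.* In case (a), let $S$ be standard normal and $s=\Phi^{-1}(1-\beta)$. In case (b), let $S$ be standard exponential and $s=\log(1/\beta)\in(0,1)$. Put $\sigma=q/s$.

For a unit vector $e\in\mathbb R^{p-1}$ and a frequency $\nu\ge1$, let $Y$ be independent of $S$ with density $\phi_{p-1}(1+\ell_e)$, where

$$\ell_e(y)=\{\cos(\nu e^\top y)-e^{-\nu^2/2}\}/(4\nu^2).$$

We have $1+\ell_e\ge1/2$ and $\nabla^2\log(1+\ell_e)\preceq I_{p-1}/2$, so this is an even log-concave density. Let $X_1=\sigma(S,Y)$.

**The unperturbed problem.** If $\ell_e$ is replaced by zero, the rule $\theta=(\theta_1,u)$, $\delta=\sigma x$ has TPR

$$T(\theta_1,x)=P\{\theta_1S+(1-\theta_1^2)^{1/2}\xi>x\},$$

with $\xi$ standard normal. The variable in this probability is log-concave with variance one, so $T$ is Lipschitz in $x$, uniformly in $\theta_1$. Let $\theta_1^*$ maximize $T(\cdot,s)$, with maximum $T^*$.

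In case (a), $T(\cdot,s)$ is constant, and we take $\theta_1^*=0$ and $T^*=\beta$.

In case (b), $T(\theta_1,s)\le1/2$ for $\theta_1\le0$, and $T(1,s)=\beta$. As $b\to0$,

$$T\{(1+b^2)^{-1/2},s\}=E\min\big[1,\exp\{b\xi-s(1+b^2)^{1/2}\}\big]=\beta\{1+(1-s)b^2/2+o(b^2)\}.$$

Hence $\theta_1^*\in(0,1)$ and $T^*>\beta$.

**The gain in the hidden direction.** Put $b^*=(1-\theta_1^{*2})^{1/2}$ and $F(y)=\phi(y)P(\theta_1^*S+b^*y>s)$. The rule $\theta=(\theta_1^*,b^*e)$, $\delta=q$ has TPR

$$T^*+\frac1{4\nu^2}\int F(y)\cos(\nu y)\,dy+O(e^{-\nu^2/2}).$$

In case (a), $F$ has a jump at $s$. Integration by parts and the Riemann–Lebesgue lemma show that the integral equals

$$\nu^{-1}\{-\phi(s)\sin(\nu s)+o(1)\}.$$

In case (b), $F$ is continuous and $F'$ has a single jump, of size $-b^*\phi(y_0)/\theta_1^*$, at $y_0=s/b^*$. Two integrations by parts show that the integral equals

$$\nu^{-2}\{b^*\phi(y_0)\cos(\nu y_0)/\theta_1^*+o(1)\}.$$

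In either case, for all large $\nu$ in a fixed arithmetic progression,

$$T^*+c_1\nu^{-4}\le V(t)\le T^*+\nu^{-2},$$

where the upper bound uses $|\ell_e|\le\nu^{-2}$. Choose the smallest $\nu$ in this progression with $e^{-\nu^2/2}\le\tau^2/2$. Then $\nu^2$ is of order $\log(1/\tau)$, and the claims about $V(t)$ hold for small $\tau$.

If $|u^\top e|\le|u|/2$, conditioning on $u^\top Y$ under the normal distribution shows that the perturbation changes the TPR by at most $e^{-3\nu^2/8}$. Such a rule, if its FPR is at most $t+\varepsilon$, has TPR at most $T^*+O(\varepsilon)+e^{-3\nu^2/8}$. For $\varepsilon=c/\log^2(1/\tau)$ with $c$ small, every $\varepsilon$-optimal rule must therefore have $|u^\top e|>|u|/2$.

**The queries.** By the spherical cap bound and a random choice, there are $K=\lfloor e^{(p-1)/256}\rfloor$ unit vectors with pairwise inner products at most $1/8$ in absolute value. If $k$ of them satisfy $|u^\top e|>|u|/2$, summing them with suitable signs gives $k^2/4\le k+k^2/8$. So any rule is $\varepsilon$-optimal for at most eight of these vectors.

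In $L^2(\phi_{p-1})$ we have $\|\ell_e\|\le1$. For distinct vectors $e,e'$ in the set,

$$0\le\langle\ell_e,\ell_{e'}\rangle=\frac{e^{-\nu^2}\{\cosh(\nu^2e^\top e')-1\}}{16\nu^4}\le\frac{\tau^2}2.$$

Suppose the expectation of a query differs from its unperturbed value by more than $\tau$ for $k$ of the vectors. Summing the corresponding $\ell_e$ with suitable signs and applying the Cauchy–Schwarz inequality gives $k^2\tau^2\le k+k^2\tau^2/2$. Thus $k\le2/\tau^2$.

Answer each query with its unperturbed expectation whenever that answer is valid, and with its true expectation otherwise. Fix the algorithm's internal randomness. For all but $2e^{p/300}$ of the vectors, it receives the same answers and returns the same rule. For $e$ drawn uniformly from the set, its probability of success is at most $(2e^{p/300}+8)/K$. This is at most $1/2$ for $p\ge p_0$. ∎
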